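# Optimal change detection for Compound Gaussian distributions: a recursive detector that improves on the GLRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best worst-case probability of detecting a change in a long Compound Gaussian image time series is determined, for changes measured in Fisher distance or in Kullback–Leibler divergence. Recursive detectors with a constant false alarm rate come arbitrarily close to it. In Kullback–Leibler divergence, the Generalized Likelihood Ratio Test (GLRT) has the optimal constant for one channel, and is strictly improvable for $p\ge2$ channels and any number $n>p$ of pixels. When $n/p$ is bounded, it needs of order $\log\frac{en}{n-p}$ times as many images as the best detector. In Fisher distance, it does not even reach the optimal rate.

## 1. Introduction

Change detection in a radar image time series is usually performed patch by patch: $n$ pixels with $p$ channels are observed at $T$ dates, and one tests whether their distribution stays the same. For heavy-tailed clutter, the reference detector is the GLRT of the Compound Gaussian (CG) model [2]. Bouchard et al. [1] derived the Fisher geometry of this model and combined it with the recursion of [3] to approximate the GLRT at a constant cost per image; see [4] for a structured extension. The Intrinsic Cramér–Rao Bound (ICRB) in [1, 4] concerns estimation. It leaves open how well a change can be detected, and whether the GLRT is the right target.

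The related results that we know of mostly concern Gaussian data. Admissibility for a fixed number of samples is studied in [5, 6], the null law of the GLRT for many samples in [7], and minimax rates for a single change point in [8]. The closest work is that of Cai and Ma [9]. For one sample of growing dimension and a known null covariance, they find the separation rate in Frobenius norm and a test whose worst-case power exceeds that of the corrected likelihood ratio test. Here the null parameter is unknown and every date may differ. We obtain the exact limiting power, and beat the GLRT at each alternative of a large class.

The main contribution is a detection counterpart of the ICRB (Section 3), together with recursive detectors showing that it is sharp (Theorem 4.3). It gives the exact factor by which the GLRT can be improved (Theorem 5.3). The reduction to an extremal problem through product priors is Ingster's method for Gaussian sequences [10]. Likelihood ratios averaged over rank-one perturbations, used in Proposition 3.1, were studied in [11].

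## 2. Data Model

An image is a matrix $X=[x_1,\dots,x_n]\in\mathbb C^{p\times n}$. Under $P_\theta$, its columns are independent with $x_i\sim\mathcal{CN}(0,C_i)$ and $C_i=\tau_i\Sigma$. The parameter $\theta=(\Sigma,\tau)$, with $|\Sigma|=1$, lies in the manifold $\mathcal M$ of [1], of dimension $d=p^2-1+n$ and with distance $\delta$. Except in Proposition 3.4, we assume $n>p$. The maximum likelihood estimator from one image is then Tyler's estimator $(\hat\Sigma,\hat\tau)$, which almost surely exists and is unique [12].

Let $\lambda_{ij}$ be the eigenvalues of $C_i'^{-1}C_i$. Two parameters are compared through their Fisher distance or their Kullback–Leibler divergence:
$$\rho_F(\theta,\theta')=\frac{pn}2\delta^2(\theta,\theta')=\frac12\sum_{i,j}\log^2\lambda_{ij},\qquad \rho_K(\theta,\theta')=\sum_{i,j}(\lambda_{ij}-1-\log\lambda_{ij}).$$
The letter $\rho$ stands for either, and derived quantities carry the subscript $F$ or $K$ when needed. Both are invariant under the maps $X\mapsto AXD$, with $A$ invertible and $D$ positive diagonal, which act transitively on $\mathcal M$. We put $o=(I,\mathbf 1)$ and $\rho(\theta)=\rho(\theta,o)$.

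The images $X_t\sim P_{\theta_t}$, $1\le t\le T$, are independent, and $\mathrm H_0$ states that all $\theta_t$ are equal. The size of a change is
$$\Delta=\min_{\theta\in\mathcal M}\sum_{t=1}^T\rho(\theta_t,\theta).$$
Fix $\alpha\in(0,1)$ and $r>0$. The quantity of interest is
$$\pi_T(r)=\sup_{\text{detectors}}\ \inf_{\Delta\ge r\sqrt T}\ \mathbb P(\text{alarm}),$$
where the supremum is over all detectors with false alarm probability at most $\alpha$. Limits are taken as $T\to\infty$ with $p,n$ fixed. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Norms are those of $L^2(P_o)$ for statistics and Frobenius norms for matrices. For any covariances $0\prec C_i\prec2I$, in the model or not, put $B_i=I-C_i$ and let $L_B$ be the likelihood ratio with respect to $P_o$. The map $B\mapsto L_B$ is smooth into $L^2(P_o)$, and a Gaussian integral gives
$$\langle L_B,L_{B'}\rangle=\prod_i|I-B_iB_i'|^{-1}.\tag{1}$$
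Inside the model we write $L_\theta=dP_\theta/dP_o$. The space of scores at $o$ is denoted $\mathcal T$.

## 3. Intrinsic detection bound of the compound Gaussian distribution

Call $\theta\mapsto\mathbb E_\theta h$ the *response* of a statistic $h$. With $\Omega=\{\theta: C_i\prec2I\text{ for all }i\}$, define
$$\sigma=\inf\{\|h\|:\ \mathbb E_oh=0,\ \ \mathbb E_\theta h\ge\rho(\theta)\text{ for all }\theta\in\Omega\}.\tag{2}$$
A feasible $h$ is orthogonal to $\mathcal T$, since its response is minimal at $o$.

**Proposition 3.1 (Size of the constant).** *There is an absolute constant $C$ such that, for both choices of $\rho$ and all $n>p$,*
$$\frac{p}{2(p+2)}\,d\le\sigma^2\le Cd.$$

*Proof.* In this proof, $c$ and $C$ are positive absolute constants. Let $Q_B$ be the coefficient of $s^2$ in $L_{sB}$. By (1),
$$\langle L_B,Q_{B'}\rangle=\langle Q_B,Q_{B'}\rangle=\frac12\Big(\sum_i\operatorname{tr}B_iB_i'\Big)^2+\frac12\sum_i\operatorname{tr}(B_iB_i'B_iB_i').\tag{3}$$
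An orthonormal basis $(E_a)$ of the Hermitian matrices satisfies $\sum_aE_aME_a=(\operatorname{tr}M)I$. For a basis of the traceless ones, the sum is $(\operatorname{tr}M)I-M/p$.

*Lower bound.* Consider $d$ orthonormal directions $B$: either $B_i=E_a/\sqrt n$ at all pixels with $E_a$ traceless, or $B_i=I/\sqrt p$ at one pixel and $0$ elsewhere. Each line $sB$ stays in the model for small $s$, and $\rho\sim s^2/2$ along it. Hence $\langle h,\sum_BQ_B\rangle\ge d/2$ for every feasible $h$. By (3),
$$\Big\|\sum_BQ_B\Big\|^2=\frac d2+\frac1{2p}\Big(n+2(p^2-1)-\frac{p^2-1}n\Big)\le\frac d2+\frac dp .$$
The Cauchy–Schwarz inequality gives the lower bound.

*Upper bound.* On $\Omega$ we have $\rho_K\le2\rho_F$, so it suffices to treat $\rho_F$. Put $s_i=\operatorname{tr}C_i/p$, and let bars denote averages over pixels. Since $C_i=(s_i/\bar s)\bar C$ and $\log^2$ is convex on $(0,2)$,
$$2\rho_F(\theta)\le3n\|\log\bar C\|^2+6p\sum_i\log^2s_i.\tag{4}$$
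We build three centred statistics with nonnegative responses.

(a) *Powers.* With $y_i=\|x_i\|^2$, let
$$h_1=p\sum_i\Big[\frac{\Gamma(p)}{\Gamma(p-\frac14)}\,y_i^{-1/4}-1+\frac14\Big(\frac{y_i}p-1\Big)\Big].$$
Under $P_o$, each bracket has variance $\Gamma(p)\Gamma(p-\frac12)/\Gamma(p-\frac14)^2-1-\frac1{16p}=O(p^{-2})$. So $\|h_1\|^2\le Cn$. Under $P_\theta$, $y_i$ is a Gamma$(p)$ variable times $u^HC_iu$, with $u$ an independent uniform unit vector. Jensen's inequality gives
$$\mathbb E_\theta h_1\ge p\sum_i\Big(s_i^{-1/4}-1+\frac{s_i-1}4\Big)\ge\frac p{32}\sum_i\log^2s_i .$$

(b) *Small changes of $\bar C$.* Let $h_2=\sum_aQ_{B^a}$, with $B^a_i=E_a/\sqrt n$ and $(E_a)$ a basis of all Hermitian matrices. By (3), $\|h_2\|^2\le p^2$ and $\mathbb E_\theta h_2\ge\frac n2\|I-\bar C\|^2$. This is at least $cn\|\log\bar C\|^2$ when $\|\log\bar C\|\le1$.

(c) *Large changes of $\bar C$.* For $p=1$, $h_1$ alone suffices, so let $p\ge2$. On a group of $p$ pixels, with the same matrix $B$ at each of them, define for $0<z<1$
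$$\ell_z=\tfrac35\,\mathbb E_uL_{zuu^H}+\tfrac25\,L_{-3zI/(2p)},\qquad \ell=\int_0^1\ell_z\,w(z)\,dz,\qquad w(z)=\tfrac{11}{20}(1-z)^{-9/20}.$$
We use the identity $\mathbb E_u(u^HAu)^{-p}=|A|^{-1}$ for $A\succ0$, which is the Gaussian integral in polar coordinates. With (1), it gives $\|\mathbb E_uL_{zuu^H}\|^2=(1-z^2)^{-1}$. Also $\|L_{-3zI/(2p)}\|^2\le(1-\frac9{4p^2})^{-p^2}\le C$. Since $\frac12+\frac9{20}<1$, we get $\|\ell\|\le C$.

Suppose that the $p$ pixels have covariance $\bar C=I-\bar B$, and let $b_j$ be the eigenvalues of $\bar B$. By the same identity and the weighted arithmetic–geometric mean inequality, the response of $\ell_z$ is at least
$$\tfrac35|I-z\bar B|^{-1}+\tfrac25e^{-\frac32z\operatorname{tr}\bar B}\ge\prod_jq(zb_j),\qquad q(y)=\Big(\frac{e^{-y}}{1-y}\Big)^{3/5}\ge1 .$$
So the response of $\ell$ is $1+R$, with $R\ge\sum_j\varphi(b_j)$ and $\varphi(b)=\int(q(zb)-1)w(z)dz$. On $(-1,1)$ we have $\varphi(b)\ge cb^2$. For small $\lambda$, the range $z>1-\lambda$ gives $\varphi(1-\lambda)\ge c\lambda^{-1/20}-1$. Therefore $R\ge c\|\log\bar C\|^2$.

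Take $m=\lfloor n/p\rfloor$ disjoint groups, with statistics $\ell^{(g)}$, and let
$$\Pi=\prod_{g=1}^m\big(1+m^{-1/2}(\ell^{(g)}-1)\big).$$
Then $\|\Pi\|^2=(1+\operatorname{Var}_o\ell/m)^m\le C$. Let $h_3$ be the average of $p(\Pi-1)$ over all permutations of the pixels, so that $\|h_3\|^2\le Cp^2$.

The statistic $\Pi$ is a mixture of ratios $L_{B'}$. By (1), $\mathbb E_\theta L_{B'}=\exp\sum_if_i(\tau_i)$, where
$$f_i(\tau)=-\log|C_i'|-\log\big|I+\tau\,\Sigma^{1/2}(C_i'^{-1}-I)\Sigma^{1/2}\big|$$
is convex. By Jensen's inequality, the average over permutations is at least $\exp\sum_if_i(\bar\tau)$. Unequal textures thus only increase the response, and
$$\mathbb E_\theta h_3\ge p\big[(1+m^{-1/2}R)^m-1\big]\ge p\Big[R+\frac{m-1}2R^2\Big]\ge\frac n4\min(R,R^2).$$
This is at least $cn\|\log\bar C\|^2$ when $\|\log\bar C\|\ge1$. By (4), $C(h_1+h_2+h_3)$ is feasible. ∎

The feasible set of (2) is closed, convex and nonempty. Hence (2) has a unique minimizer $h_*$.

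**Proposition 3.2 (Duality).** *Let $\mathcal C$ be the set of statistics $\int(L_\theta-1)\,d\mu+s$, where $s\in\mathcal T$ and $\mu$ is a finitely supported positive measure on $\Omega$ with $\int\rho\,d\mu=1$. Then $h_*/\sigma^2$ lies in the closure of $\mathcal C$.*

*Proof.* The closure of $\mathcal C$ is convex. Let $g$ be its element of least norm. Since $\langle h_*,g\rangle\ge1$, we have $\|g\|\ge1/\sigma$. Moreover $\langle g,f\rangle\ge\|g\|^2$ for all $f\in\mathcal C$. Taking $f=(L_\theta-1)/\rho(\theta)$ shows that $g/\|g\|^2$ is feasible. Its norm is at most $\sigma$, so it equals $h_*$. ∎

**Proposition 3.3 (Detection bound).** $\ \limsup\pi_T(r)\le\Phi(r/\sigma-z_\alpha)$.

*Proof.* Let $r'>r$ and $f=\int(L_\theta-1)d\mu+s\in r'\mathcal C$, where $s$ is the score in the direction $\xi$. Draw the $\theta_t$ independently, giving mass $\mu/\sqrt T$ to the atoms of $\mu$ and the remaining mass to $\exp_o(\xi/\sqrt T)$.

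Each image then has likelihood ratio $1+f_T/\sqrt T$, with $f_T\to f$ in $L^2(P_o)$. Under $P_o$, the total log-likelihood ratio tends in law to $\mathcal N(-\|f\|^2/2,\|f\|^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of any detector is at most $\Phi(\|f\|-z_\alpha)+o(1)$.

Each atom $\theta$ is drawn $\sqrt T(\mu\{\theta\}+o_P(1))$ times, so $\Delta\le\sum_t\rho(\theta_t)=(r'+o_P(1))\sqrt T$. All other $\theta_t$ tend to $o$, hence so does the minimizer defining $\Delta$. The atoms alone then give $\Delta\ge(r'+o_P(1))\sqrt T$. Thus $\Delta\ge r\sqrt T$ with probability tending to one, and $\limsup\pi_T(r)\le\Phi(\|f\|-z_\alpha)$. By Proposition 3.2, $\|f\|$ can be taken arbitrarily close to $r'/\sigma$. Let $r'\downarrow r$. ∎

The assumption $n>p$ is nearly necessary for every detector.

**Proposition 3.4 (Too few pixels).** *If $n<p$, then $\pi_T(r_T)\to\alpha$ for every positive sequence $r_T$, however large.*

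*Proof.* Give all pixels the covariance $I-(1-\lambda)uu^H$, with $u$ uniform. The likelihood ratio is $L^\lambda=\mathbb E_u\,\lambda^{-n}\exp(-(\lambda^{-1}-1)\|X^Hu\|^2)$. For $X$ of full rank, $X^Hu$ has a bounded density on $\mathbb C^n$, continuous at $0$. Its value at $0$ gives
$$L^\lambda\longrightarrow\frac{(p-1)!}{(p-n-1)!\,|X^HX|}\qquad(\lambda\to0).$$
Under $P_o$, $|X^HX|$ is a product of independent Gamma variables of shapes $p-n+1,\dots,p$. So the limit has mean one, and by Scheffé's lemma the convergence holds in $L^1$.

Place this change at one uniformly chosen date, and let $\lambda_T\to0$ fast enough that $\Delta\ge r_T\sqrt T$. The likelihood ratio $T^{-1}\sum_tL^{\lambda_T}(X_t)$ tends to $1$ in $L^1$, by the law of large numbers. ∎

## 4. Application to recursive change detection

The statistic $h_*$ is controlled only on $\Omega$, and it presupposes that the null parameter is known. We first modify it to handle changes of any size. Put $\omega=\rho_F+\rho_K$ and
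$$S(X)=\|X\|^2+\sum_i\log^2\|x_i\|^2+\log^2|\det[x_1,\dots,x_p]|^2 .$$
In this section, constants may depend on $p$ and $n$, and on $h$ once it is fixed.

**Proposition 4.1 (Large changes).** *For every $k$, $\mathbb E_\theta S^k\le C_k(1+\omega(\theta))^k$. Moreover, $(1+\omega(\theta))/(1+S)$ is bounded in $P_\theta$-probability, uniformly in $\theta$. In particular, $\mathbb E_\theta S\ge c\,\omega(\theta)-1$.*

*Proof.* By unitary invariance, let $\Sigma$ be diagonal with its largest eigenvalue $e^a$ first. Since $|\Sigma|=1$,
$$1+\omega\asymp1+a^2+\sum_i\log^2\tau_i+e^a\sum_i\tau_i .$$
Write $X=\Sigma^{1/2}Z\operatorname{diag}(\tau)^{1/2}$ with $Z\sim P_o$. Then $\log\|x_i\|^2=a+\log\tau_i+\epsilon_i$, where $\log|Z_{1i}|^2\le\epsilon_i\le\log\|z_i\|^2$. Also
$$\log|\det[x_1,\dots,x_p]|^2=\sum_{i\le p}\log\tau_i+\log|\det[z_1,\dots,z_p]|^2 .$$
The random terms are bounded by variables that do not depend on $\theta$ and have all moments. The linear forms $a+\log\tau_i$ and $\sum_{i\le p}\log\tau_i$ determine $(a,\log\tau)$. Both claims follow. ∎

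**Proposition 4.2 (Regularized statistic).** *For every $\varepsilon>0$, there is a statistic $h$, invariant under $X\mapsto UX$ for unitary $U$, such that $h$ is a positive multiple of $S$ plus a bounded function, and*
$$\mathbb E_oh=0,\qquad\|h\|\le\sigma+\varepsilon,\qquad\mathbb E_\theta h\ge\rho(\theta)\ \text{ for all }\theta\in\mathcal M .$$

*Proof.* Let $\eta>0$ be small and $f=e^{\|X\|^2/2}(1+\|X\|^2)^{-pn}\in L^2(P_o)$. Put $g=\max(h_*,-N)+\eta f$.

We claim that $\mathbb E_\theta g\ge\rho(\theta)$ on all of $\mathcal M$. This is clear on $\Omega$. Outside the closure of $\Omega$, $\mathbb E_\theta f=\infty$. On the boundary, let $\theta_\lambda=(\Sigma,\lambda\tau)\in\Omega$ with $\lambda<1$. Since $P_\theta\ge\lambda^{pn}P_{\theta_\lambda}$, we have $\mathbb E_\theta(g+N)\ge\lambda^{pn}(\rho(\theta_\lambda)+N)$, and we let $\lambda\uparrow1$.

By Proposition 4.1, fix $c'$ with $c'\mathbb E_\theta S\ge2\omega(\theta)-C$, and put
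$$g'=\min(g,N')+c'(S-N)_+ .$$
For $N$ and then $N'$ large, $\|g'-h_*\|\le C\eta$. The response of $g'$ exceeds $\rho$ outside a compact set that does not depend on $N'$. The responses of $\min(g,N')$ are continuous and increase with $N'$ to a limit at least $\rho$. By compactness, $\mathbb E_\theta g'\ge\rho(\theta)-\eta$ everywhere once $N'$ is large.

Fix bounded statistics dual to a basis of $\mathbb R\oplus\mathcal T$. Subtracting from $g'$ a combination of them with coefficients $O(\eta)$ gives a statistic $g''\perp\mathbb R\oplus\mathcal T$ with $\|g''-h_*\|\le C\eta$ and response at least $\rho-C\eta$.

On a fixed neighbourhood of $o$, $L_\theta$ is within $C\rho(\theta)$ of $\mathbb R\oplus\mathcal T$, so $\mathbb E_\theta g''\ge(1-C\eta)\rho(\theta)$. Outside it, $\rho$ is bounded below and the same inequality holds. It remains to divide by $1-C\eta$ and to average over $U$. ∎

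This statistic is orthogonal to $\mathbb R\oplus\mathcal T$. Smoothness of $L_\theta$ near $o$ and Proposition 4.1 therefore give, on all of $\mathcal M$,
$$c\,\omega\le\mathbb E_\theta h\le C\omega,\qquad\big|\operatorname{Var}_\theta h-\|h\|^2\big|\le C(\sqrt\omega+\omega^2),\qquad\mathbb E_\theta h^4\le C(1+\omega)^4.\tag{5}$$

The null parameter is replaced by an estimate refreshed at dyadic dates. Such an estimate could hide a change by following it, so its motion is also monitored.

> **Algorithm 1: Recursive change detection**
>
> 1. Let $\vartheta_0=(\Sigma_0,\tau_0)$ be Tyler's estimate from $X_1$.
> 2. Maintain the running sums $W_t=\sum_{s\le t}\sum_ix_i^{(s)}x_i^{(s)H}/\tau_{0,i}$ and $w_{t,i}=\sum_{s\le t}x_i^{(s)H}\Sigma_0^{-1}x_i^{(s)}$.
> 3. At $t=2^k$, set $\vartheta_k=(\Sigma_k,\tau_k)$ with $\Sigma_k=W_t/|W_t|^{1/p}$ and $\tau_{k,i}=w_{t,i}/(t\operatorname{tr}\Sigma_0^{-1}\Sigma_k)$.
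> 4. For $2^k<t\le2^{k+1}$, put $k(t)=k$ and $Y_t=\Sigma_k^{-1/2}X_t\operatorname{diag}(\tau_k)^{-1/2}$.
> 5. At date $T$, with $J=k(T)$, raise an alarm if one of the following holds:
>    - (A1) $\sum_{t=2}^Th(Y_t)>z_\alpha\|h\|\sqrt T$;
>    - (A2) $\max_tS(Y_t)>T^{1/9}$;
>    - (A3) $\max_{1\le k\le J}2^{k/3}\delta(\vartheta_{k-1},\vartheta_k)>\sqrt{\log T}$.

As in [1], $O(d)$ numbers are stored between images, and the cost of an image does not depend on $T$. The horizon enters only in the last step.

**Theorem 4.3 (Optimal detection).** *The false alarm probability of Algorithm 1 does not depend on the null parameter and tends to $\alpha$. Its detection probability is at least $\Phi(r/\|h\|-z_\alpha)-o(1)$, uniformly over $\Delta\ge r\sqrt T$. Consequently,*
$$\lim_{T\to\infty}\pi_T(r)=\Phi(r/\sigma-z_\alpha).$$

*Proof.* The estimates are equivariant, and $h$ and $S$ are unitarily invariant. So the false alarm probability is constant.

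*Martingale bounds.* Take arbitrary parameters $\theta_1,\dots,\theta_T$, which may depend on $T$. For $t\ge2$, the variables $\omega_t=\omega(\theta_t,\vartheta_{k(t)})$ and $m_t=\mathbb E[h(Y_t)\mid X_1,\dots,X_{t-1}]$ are predictable. Put
$$M=\sum_t(h(Y_t)-m_t),\qquad\mathcal G=\{\max_t\omega_t\le T^{1/8}\},\qquad\mathcal G'=\mathcal G\cap\Big\{\sum_t\omega_t\le T^{3/4}\Big\}.$$
Deleting the increments with $\omega_t>T^{1/8}$ and using (5) shows that $M=O_P(T^{5/8})$ on $\mathcal G$.

From the first date at which $\omega_t>T^{1/8}$ or $\sum_{s\le t}\omega_s>T^{3/4}$, replace the increments by independent copies of $h$ under $P_o$. This defines a martingale sum $M'$ equal to $M$ on $\mathcal G'$. By (5), its conditional variances add up to $T\|h\|^2+O(T^{7/8})$, and its fourth moments to $O(T^{3/2})$. The martingale central limit theorem under Lyapunov's condition [13, Corollary 3.1] gives $M'/\sqrt T\Rightarrow\mathcal N(0,\|h\|^2)$.

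*False alarms.* Under $\mathrm H_0$, apply the law of the iterated logarithm to the running sums, conditionally on $X_1$. It gives $\delta(\vartheta_k,\theta)=O(2^{-k/3})$ almost surely. So (A3) has vanishing probability, the $\omega_t$ are almost surely bounded, and $\sum_t\omega_t=O(T^{1/3})$. The moment bound of Proposition 4.1 with $k=18$ and a union bound show that (A2) has vanishing probability. Finally, $\mathbb P(\mathcal G')\to1$ and $\sum_tm_t=o_P(\sqrt T)$, so the probability of (A1) tends to $\alpha$.

*Detection.* Let $\Delta\ge r\sqrt T$. Outside $\mathcal G$, Proposition 4.1 applied at the first date with $\omega_t>T^{1/8}$ shows that (A2) holds, up to an event of vanishing probability. On $\mathcal G\setminus\mathcal G'$, we have $\sum_th(Y_t)\ge cT^{3/4}-O_P(T^{5/8})$, so (A1) holds in the same sense. It remains to treat $\mathcal G'$ when (A3) fails.

The gradient of $\rho$ in its second argument has norm at most $C(\sqrt\rho+\rho)$. For $\rho_F$, this is the triangle inequality. For $\rho_K$, the norm is at most $C(\sum(\lambda_{ij}-1)^2)^{1/2}$, and
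$$\sum_{i,j}(\lambda_{ij}-1)^2\le C(\rho_K+\rho_K^2).\tag{6}$$
Integrating along a geodesic yields
$$1+\sqrt{\rho(\theta,\theta'')}\le e^{C\delta(\theta',\theta'')}\big(1+\sqrt{\rho(\theta,\theta')}\big).\tag{7}$$

Put $k(1)=0$. Since (A3) fails, $\delta(\vartheta_{k(t)},\vartheta_J)\le Ct^{-1/3}\sqrt{\log T}$. The law of $\rho(\theta_1,\vartheta_0)$ is fixed, by equivariance, so we may assume that it is also at most $T^{1/8}$. By (7), the dates $t\le T^{1/8}$ contribute at most $T^{1/4+o(1)}$ to $\sum_t\rho(\theta_t,\vartheta_J)$. For the other dates, use (7), $\rho(\theta_t,\vartheta_{k(t)})\le m_t$ and Minkowski's inequality. This gives
$$\sqrt\Delta\le\Big(\sum_t\rho(\theta_t,\vartheta_J)\Big)^{1/2}\le(1+o(1))\Big(\sum_tm_t\Big)^{1/2}+O\big(T^{1/6}\sqrt{\log T}\big).$$
Hence $\sum_tm_t\ge(r-o(1))\sqrt T$. A miss then requires $M'\le(z_\alpha\|h\|-r+o(1))\sqrt T$, whose probability tends to $\Phi(z_\alpha-r/\|h\|)$. The parameters were arbitrary, so the bound is uniform.

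For the last claim, run the algorithm at a level $\alpha'<\alpha$, let $\alpha'\uparrow\alpha$ and $\varepsilon\downarrow0$, and use Proposition 3.3. ∎

By Proposition 3.1, the smallest detectable value of $\min_\theta\frac1T\sum_t\delta^2(\theta_t,\theta)$ is thus of order $\frac1{pn}\sqrt{d/T}$. For comparison, the ICRB of [1] is $\frac1{pn}\,d/T$.

## 5. Comparison with the GLRT

The detector of [1, 2] is
$$\log\Lambda=\sum_tG(X_t)-\max_\theta\sum_t\log L_\theta(X_t),$$
where
$$G(X)=\max_\theta\log L_\theta(X)=\|X\|^2-np-p\sum_i\log\hat\tau_i(X).$$
For $X=\Sigma^{1/2}Z\operatorname{diag}(\tau)^{1/2}$, equivariance gives $\hat\tau_i(X)=\tau_i\hat\tau_i(Z)$, so that
$$G(X)=G(Z)+\rho_K(\theta)+\sum_i\operatorname{tr}\big[(C_i-I)(z_iz_i^H-I)\big].\tag{8}$$
Put $h_G=G-\mathbb E_oG$ and $\sigma_G=\|h_G\|$. By (8), the response of $h_G$ is exactly $\rho_K$. Hence $\sigma_G\ge\sigma_K$.

**Proposition 5.1 (Variance of the GLRT).** *With an absolute implied constant,*
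$$\sigma_G^2=n^2\Big(\log\frac n{n-p}+O(1)\Big).$$

*Proof.* Write the covariances as $e^{-v_i}C$, with $C\succ0$ and $v$ in the hyperplane $\sum_iv_i=0$. Let $W=XX^H$, and view $e^v$ as a diagonal matrix. Maximizing over $C$ gives
$$G=\operatorname{tr}W-n\log|W|+V+\text{const},\qquad V=\max_v\log l_v\ge0,\qquad l_v(X)=\frac{|XX^H|^n}{|Xe^vX^H|^n}.$$
The term $V$ depends only on the row space of $X$, which is independent of $W$ under $P_o$. By Bartlett's decomposition, with $\psi'$ the trigamma function,
$$\operatorname{Var}_o(\operatorname{tr}W-n\log|W|)=n^2\sum_{k=n-p+1}^n\psi'(k)-np=n^2\Big(\log\frac n{n-p}+O(1)\Big).$$
It therefore suffices to prove $\mathbb E_oe^{V/2}\le2^{n-1}$, which implies $\mathbb E_oV^2\le Cn^2$. We combine Pitman's averaging argument for location families [14] with a standard dilation bound for log-concave densities (see [15]).

By the Cauchy–Binet formula, $U(v)=V-\log l_v$ is convex. Almost surely, it grows at least linearly and attains its minimum $0$ at some $v_0$. The function $l_v$ is the density of the row space under textures $e^{-v}$, relative to its law under $P_o$. This is the complex form of the matrix angular Gaussian density [16]. Thus $\mathbb E_o[l_vF]=\mathbb E_oF(Xe^{-v/2})$ for every nonnegative function $F$ of the row space.

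Take $F=e^{V/2}/\int l_{v'}dv'$ and integrate over $v$. Since $l_{v'}(Xe^{-v/2})=l_{v'-v}(X)/l_{-v}(X)$, we obtain
$$\mathbb E_oe^{V/2}=\mathbb E_o\frac{\int e^{-U(v)/2}dv}{\int e^{-U(v)}dv}.$$
By convexity, $U(\frac{v+v_0}2)\le U(v)/2$. So the ratio is at most $2^{n-1}$. ∎

Let $\bar\theta$ be a minimizer defining $\Delta_K$. Call a sequence of changes *diffuse of size $r\ge0$* if $\Delta_K/\sqrt T\to r$ and $\max_t\rho_K(\theta_t,\bar\theta)=o(\sqrt T)$. The second condition only forbids a single image from carrying a change of order $\sqrt T$. Small jumps and drifts satisfy it, and so do the changes used in Proposition 3.3.

**Proposition 5.2 (Power of the GLRT).** *Against every diffuse sequence of size $r$, the detection probability of the GLRT of level $\alpha$ tends to $\Phi(r/\sigma_G-z_\alpha)$.*

*Proof.* By invariance, let $\bar\theta=o$. By (6), $\sum_{t,i}\|C_i^{(t)}-I\|^2=o(T)$. So (8) gives
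$$\sum_tG(X_t)=\sum_tG(Z_t)+\Delta_K+o_P(\sqrt T),$$
with independent $Z_t\sim P_o$. Now write the covariances of a candidate $\theta$ as $e^{E_i}$, so that $E=(E_i)$ ranges over a linear space. With $R_i=\sum_tx_i^{(t)}x_i^{(t)H}$,
$$\sum_t\log L_\theta(X_t)=\sum_i\operatorname{tr}[(R_i-TI)E_i]-\sum_i\operatorname{tr}[R_i(e^{-E_i}-I+E_i)].$$
The first sum is centred, by the first-order condition at $\bar\theta=o$, and is thus $O_P(\sqrt T)\|E\|$. Since $R_i/T\to I$ in probability, the second sum is at least $cT\min(\|E\|,\|E\|^2)$ with probability tending to one. The maximum over $\theta$ is therefore $O_P(1)$. The central limit theorem concludes, the threshold being given by the same computation under $\mathrm H_0$. ∎

It follows that the GLRT misses the optimal rate in the distance of [1]. Let $\theta_t=o$ for $t\ge2$, and let the first image have $\Sigma=I$ and all textures equal to $\exp(-\sqrt T/\log T)$. Then $\Delta_K=o(\sqrt T)$, so the power of the GLRT tends to $\alpha$. Yet $\Delta_F\asymp T/\log^2T$, whereas Algorithm 1 with $\rho=\rho_F$ detects all changes with $\Delta_F\gg\sqrt T$.

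The comparison in $\rho_K$ is more favourable to the GLRT. For a given small mean change $\Delta_K/T$ and given error probabilities, the number of images required is proportional to $\sigma_G^2$ for the GLRT and to $\sigma_K^2$ for the best detector. The possible gain is thus $\kappa=\sigma_G^2/\sigma_K^2$.

**Theorem 5.3 (Gain over the GLRT).**

1. *If $p=1$, then $\sigma_K^2=\sigma_G^2=n(\pi^2/6-1)$, and $\kappa=1$.*
2. *If $p\ge2$, then $\kappa>1$. Hence one fixed version of Algorithm 1 has a strictly larger limiting detection probability than the GLRT against every diffuse sequence of every size $r>0$.*
3. *There are absolute constants $c,C>0$ such that*
$$c\log\frac{en}{n-p}\le\kappa\le C\,\frac{n^2}{p^2}\log\frac{en}{n-p}.$$
*In particular, $\kappa\asymp\log n$ when $n=p+1$.*

*Proof.* (1) With $y_i=|x_i|^2$, we have $G=\sum_i(y_i-1-\log y_i)$, of variance $n(\pi^2/6-1)$. Let $h$ be feasible, and put $h_{ik}=\langle h,\mathrm{Lag}_k(y_i)\rangle$, where $\mathrm{Lag}_k$ are the Laguerre polynomials, which are orthonormal. Then $h_{i0}=h_{i1}=0$.

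If $\tau_i=1-a$ and the other textures equal one, then $L_\theta=\sum_ka^k\mathrm{Lag}_k(y_i)$. Feasibility gives $\sum_{k\ge2}h_{ik}a^k\ge\sum_{k\ge2}a^k/k$. Integrating against $da/a$ on $(0,1)$ yields $\sum_{k\ge2}h_{ik}/k\ge\sum_{k\ge2}k^{-2}$. By Cauchy–Schwarz, $\sum_kh_{ik}^2\ge\pi^2/6-1$. Summing over $i$ proves the claim.

(2) Suppose that $\kappa=1$, so that $h_*=h_G$. By Proposition 3.2, after passing to a subsequence, $h_G$ is the almost everywhere limit of statistics
$$f_m=\int(L_\theta-1)\,d\mu_m+s_m,\qquad\mu_m\ge0,\qquad\int\rho_K\,d\mu_m=\sigma_K^2,\qquad s_m\in\mathcal T .$$
We show that this is incompatible with the way $G$ depends on the norms of the pixels.

Fix vectors $x,x',y,y',x_3,\dots,x_n$. For a statistic $F$, put
$$F_{jk}(u,v)=F\big([\sqrt j\,u,\sqrt k\,v,x_3,\dots,x_n]\big),\qquad u\in\{x,x'\},\quad v\in\{y,y'\},\quad j,k\in\{1,2,3\}.$$
For almost every choice of the vectors, $G$ is finite and $f_m\to h_G$ at these 36 matrices. With $(e_1,e_2,e_3)=(1,-2,1)$, define
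$$\square_jF=F_{j1}(x,y)-F_{j1}(x',y)-F_{j1}(x,y')+F_{j1}(x',y'),$$
$$D_0F=\sum_{u,v,j,k}e_je_kF_{jk}(u,v),\qquad D_1F=2\,\square_1F-\square_2F .$$
These functionals vanish on sums of functions of single columns, hence on constants and scores. Moreover,
$$G=\sum_i\big(\|x_i\|^2-p\log\|x_i\|^2\big)+H,$$
where $H$ depends only on the directions of the columns. Therefore $D_0G=0$ and $D_1G=\square_1H$.

For $F=L_\theta$, we have $F_{jk}(u,v)=\gamma\,a_u^jb_v^k$, where $\gamma,a_u,b_v$ are positive smooth functions of $\theta$, equal to one at $o$. Hence
$$D_0L_\theta=\gamma\sum_ua_u(1-a_u)^2\sum_vb_v(1-b_v)^2\ge0,$$
$$D_1L_\theta=\gamma\big[(1-a_{x'})^2-(1-a_x)^2\big](b_y-b_{y'}).$$
So $D_1L_\theta$ vanishes wherever $D_0L_\theta$ does. It is $O(\rho_K^{3/2})$ near $o$, and it is bounded on $\mathcal M$ because $L_\theta\le e^G$. For $\eta>0$, the set $\{\theta\ne o:|D_1L_\theta|\ge\eta\rho_K(\theta)\}$ is thus compact, and $D_0L_\theta>0$ on it. Consequently, for some $A_\eta<\infty$,
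$$|D_1L_\theta|\le A_\eta D_0L_\theta+\eta\,\rho_K(\theta)\qquad\text{for all }\theta\in\mathcal M .$$
Integrate against $\mu_m$ and let $m\to\infty$. This gives $|\square_1H|\le A_\eta D_0G+\eta\sigma_K^2=\eta\sigma_K^2$. So $\square_1H=0$ almost everywhere.

By symmetry, the same holds for every pair of columns. The Hoeffding decomposition of $H$ therefore has no term of order two or more. Each $\mathbb E_o[H\mid x_i]$ is constant, by unitary and scale invariance. So $H$ is constant, which means that $\prod_i\hat\tau_i$ is proportional to $\prod_i\|x_i\|^2$. The first product is invariant under $X\mapsto AX$ with $\det A=1$. For $p\ge2$ the second is not, a contradiction.

Thus $\sigma_K<\sigma_G$. Choose $\varepsilon<\sigma_G-\sigma_K$ in Proposition 4.2, and compare Theorem 4.3 with Proposition 5.2.

(3) The upper bound follows from Propositions 3.1 and 5.1. When $\log\frac{en}{n-p}$ exceeds a large absolute constant, we have $n\le2p$, and the same propositions give the lower bound. Otherwise it follows from $\kappa\ge1$. ∎

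## 6. Conclusion

The best worst-case detection probability for long CG time series is $\Phi(r/\sigma-z_\alpha)$, where $\sigma^2$ is of the order of $d=p^2-1+n$ uniformly over $n>p$. Recursive detectors with a constant false alarm rate approach it arbitrarily closely. As soon as there are two channels, they outperform the batch GLRT that [1] set out to reproduce, by a factor that is unbounded as $n/p\to1$.

These results are asymptotic in $T$, and the absolute constants have not been optimized. The constant $\sigma$ and the statistic $h$ come from the convex program (2), which we solved in closed form only for $p=1$ and $\rho=\rho_K$. The upper bound on $\kappa$ is shown to be sharp only for bounded $n/p$, and the case $n=p$ is not treated.

## References

[1] F. Bouchard, A. Mian, J. Zhou, S. Said, G. Ginolhac, Y. Berthoumieu, Riemannian geometry for compound Gaussian distributions: application to recursive change detection, Signal Process. 176 (2020).

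[2] A. Mian, G. Ginolhac, J.-P. Ovarlez, A. M. Atto, New robust statistics for change detection in time series of multivariate SAR images, IEEE Trans. Signal Process. 67 (2019).

[3] J. Zhou, S. Said, Fast, asymptotically efficient, recursive estimation in a Riemannian manifold, arXiv:1805.06811.

[4] A. Mian, G. Ginolhac, F. Bouchard, A. Breloy, Online change detection in SAR time-series with Kronecker product structured scaled Gaussian models, arXiv:2312.02807.

[5] J. Kiefer, R. Schwartz, Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems, Ann. Math. Statist. 36 (1965).

[6] A. Cohen, J. I. Marden, On the admissibility and consistency of tests for homogeneity of variances, Ann. Statist. 17 (1989).

[7] W. Guo, Y. Qi, Asymptotic distributions for likelihood ratio tests for the equality of covariance matrices, arXiv:2110.02384.

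[8] P. A. J. Moen, Minimax rates in variance and covariance changepoint testing, arXiv:2405.07757.

[9] T. T. Cai, Z. Ma, Optimal hypothesis testing for high dimensional covariance matrices, Bernoulli 19 (2013).

[10] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[11] A. Onatski, M. J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013).

[12] F. Pascal, Y. Chitour, J.-P. Ovarlez, P. Forster, P. Larzabal, Covariance structure maximum-likelihood estimates in compound Gaussian noise: existence and algorithm analysis, IEEE Trans. Signal Process. 56 (2008).

[13] P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.

[14] E. J. G. Pitman, The estimation of the location and scale parameters of a continuous population of any given form, Biometrika 30 (1939).

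[15] M. Fradelizi, M. Madiman, L. Wang, Optimal concentration of information content for log-concave densities, in: High Dimensional Probability VII, Birkhäuser, 2016.

[16] Y. Chikuse, The matrix angular central Gaussian distribution, J. Multivariate Anal. 33 (1990).
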